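# On the Optimal Preconditioner for the Fused Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the fused Lasso can estimate a blocky signal when its design may be preconditioned in an arbitrary way. For signals of length $n$ with $s$ jumps, $2\le s\le n^{1/2-\gamma}$, the smallest worst-case risk over all preconditioners and tuning parameters is of order $\sigma^2s\log^2n$. It is attained by the fourth root of the Puffer Transformation, with one universal tuning parameter and no condition on the spacing, sizes or directions of the jumps. Every other power in $[0,1]$ loses a polynomial factor. This includes the ordinary fused Lasso and the fully preconditioned one. The fourth root also satisfies the irrepresentable condition for every signal pattern, adapts to the signal at each point, and locates every jump whose energy exceeds a multiple of $\sigma^2\log^2n$.

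## 1. Introduction

Consider observations
$$y_i=\mu_i^*+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables and $n\ge3$. Write $Y=(y_1,\dots,y_n)^T$ and $(\nabla\mu)_t=\mu_{t+1}-\mu_t$ for $1\le t\le n-1$. The signal is blocky if its vector of jumps $\theta^*=\nabla\mu^*$ is sparse. Let $\mathcal M_s$ be the set of signals with at most $s$ jumps. DNA copy number profiles are a standard example (Tibshirani and Wang, 2008). They typically contain both very short and very long blocks.

The Fused Lasso Signal Approximator (FLSA) of Tibshirani et al. (2005), with only its fusion penalty, minimizes $\frac12\|Y-\mu\|_2^2+\lambda\|\nabla\mu\|_1$. It is a Lasso in the variable $\theta=\nabla\mu$. Its response $\tilde Y$ is the centered version of $Y$, and its design $\tilde X\in\mathbb R^{n\times(n-1)}$ has the centered steps $(1\{i>t\})_i$ as columns.

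Qian and Jia (2012) showed that this Lasso violates the irrepresentable condition when the signal contains a staircase. They repaired it with the Puffer Transformation $UD^{-1}U^T$ of Jia and Rohe (2015), where $\tilde X=UDV^T$ is the singular value decomposition. Their estimator recovers the pattern when the noise is small, but they observed that it is strongly biased. This raises two questions. Can preconditioning make the fused Lasso a better estimator of the signal, and which preconditioner is best?

**Definition 1 (Preconditioned fused Lasso).** A *preconditioner* is a nonrandom matrix $F$ such that $F\tilde X$ has full column rank. For $\lambda\geq0$, put
$$\hat\theta=\mathop{\rm argmin}_\theta\ \tfrac12\|F(\tilde Y-\tilde X\theta)\|_2^2+\lambda\|\theta\|_1,\qquad \hat\mu=\bar Y\mathbf 1+\tilde X\hat\theta.\tag{2}$$
The *powers* of the Puffer Transformation are $F_\alpha=UD^{-\alpha}U^T$ for $0\le\alpha\le1$.

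Thus $F_0$ gives the FLSA and $F_1$ gives the estimator of Qian and Jia.

**Definition 2 (Worst-case risk).** $R_s(F,\lambda)=\sup_{\mu^*\in\mathcal M_s}E\|\hat\mu-\mu^*\|_2^2$.

The risk of the FLSA has been studied closely. Dalalyan, Hebiri and Lederer (2017), Lin et al. (2017), Ortelli and van de Geer (2018) and Guntuboyina et al. (2020) obtain the rate $\sigma^2s$ up to logarithms. They require a minimum length condition on the blocks and a tuning parameter adapted to the signal. Fan and Guan (2018, Theorem 4.1) showed that the FLSA can be far from optimal without such a condition. Remedies for staircases are reviewed by Ortelli and van de Geer (2018), and another is proposed by Hejný et al. (2024). These remedies are aimed at pattern recovery.

Our main result is that, for fixed $\gamma>0$ and $2\le s\le n^{1/2-\gamma}$,
$$\inf_{F,\lambda}R_s(F,\lambda)\ \asymp\ R_s\big(F_{1/4},\,5\sigma\log(en)\big)\ \asymp\ \sigma^2s\log^2n.\tag{3}$$
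The individual bounds are as follows.

| Preconditioner | Worst-case risk | Result |
|---|---|---|
| $F_0$ (FLSA) | $\ge c\sigma^2\sqrt n$, already for $s=2$ | Theorem 5 |
| $F_1$ (Puffer) | $\ge c\sigma^2n$, already for $s=2$ | Theorem 5 |
| $F_\alpha$, $\alpha\ne1/4$ | $\ge c_\alpha\sigma^2n^{c_\alpha}$, already for $s=2$ | Theorem 5 |
| $F_{1/4}$ | $\le C\sigma^2s\log^2n$ for all $s\geq 1$ | Corollary 1 |
| any $F$ | $\ge c_\gamma\sigma^2s\log^2n$ | Theorem 4 |

For comparison, the minimax risk over all estimators is of order $\sigma^2s\log(en/s)$ for $s\geq2$, and it is attained by nonconvex segmentation (Gao, Han and Zhang, 2020). Haar wavelet thresholding attains $\sigma^2s\log^2n$ (Donoho and Johnstone, 1994). So preconditioning removes the polynomial loss of the fused Lasso, and exactly one logarithm remains.

Several earlier ideas are related to ours. Spectral transformations of a Lasso design are studied by Ćevid, Bühlmann and Meinshausen (2020). Total variation has been combined with Sobolev losses in imaging (Osher, Solé and Vese, 2003; Aujol and Gilboa, 2006) and with multiscale constraints on residuals (Davies and Kovac, 2001). Kelner et al. (2021) prove lower bounds for a different kind of preconditioning, which changes the penalty. To our knowledge, neither the role of the exponent $1/4$ nor a lower bound over all $F$ in (2) has appeared before.

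Section 2 gives the optimality conditions and treats the irrepresentable condition. Section 3 analyzes $F_{1/4}$, and Section 4 proves the lower bound. Section 5 compares the other powers, and Section 6 concludes. Three technical proofs are in the appendix. The letters $c,C$ denote positive constants, which are absolute unless they carry a subscript.

## 2. Preconditioned FLSA and the Lasso

Let $\Delta=\nabla\nabla^T$. This is the tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. Its eigenvectors are $\sqrt{2/n}\,(\sin(\pi kt/n))_t$, with eigenvalues $\omega_k^2$, where
$$\omega_k=2\sin\frac{\pi k}{2n}\in\Big[\frac{2k}n,\frac{\pi k}n\Big],\qquad 1\le k\le n-1 .$$
The columns of $\tilde X$ are centered and $\nabla\tilde X=I$. Hence $\tilde X=\nabla^T\Delta^{-1}$, $\tilde X^T\tilde X=\Delta^{-1}$ and $\tilde Y=\tilde X\nabla Y$.

The estimator (2) therefore depends on $F$ only through the positive definite matrix $G=(F\tilde X)^TF\tilde X$. For $F_\alpha$ we have $G=\Delta^{\alpha-1}$. The solution is unique, and for $\lambda>0$ it is characterized by
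$$G(\nabla Y-\hat\theta)=\lambda u,\qquad \|u\|_\infty\le1,\qquad u_t\hat\theta_t=|\hat\theta_t|\ \text{ for all }t.\tag{4}$$
Its error is
$$\|\hat\mu-\mu^*\|_2^2=n\bar\epsilon^{\,2}+(\hat\theta-\theta^*)^T\Delta^{-1}(\hat\theta-\theta^*).\tag{5}$$
In particular, the risk is always at least $\sigma^2$.

We first show that any positive power removes the staircase obstruction.

**Theorem 1.** *Let $0<\alpha\le1$ and $G=\Delta^{\alpha-1}$. Then $\|G_{tS}G_{SS}^{-1}\|_1<1$ for every nonempty $S$ and every $t\notin S$. Hence $F_\alpha\tilde X$ satisfies the irrepresentable condition for every signal pattern.*

*Proof.* For $\alpha=1$ we have $G=I$. For $\alpha<1$,
$$G^{-1}=\Delta^{1-\alpha}=c_\alpha\int_0^\infty(I-e^{-x\Delta})\,x^{\alpha-2}\,dx.$$
The matrix $e^{-x\Delta}$ is the transition matrix of a continuous-time random walk killed at $0$ and $n$. Its entries are nonnegative and its row sums are less than one. So $G^{-1}$ is strictly diagonally dominant.

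Given $\xi\in\{\pm1\}^S$, put $f=G_{\cdot S}G_{SS}^{-1}\xi$. Then $f=\xi$ on $S$, and $(G^{-1}f)_t=0$ for $t\notin S$. Strict dominance gives $|f_t|<\|f\|_\infty$ for $t\notin S$. Therefore $\|f\|_\infty=1$ and $|f_t|<1$ off $S$. Maximizing over $\xi$ finishes the proof. ∎

By (4), for fixed $n$ and $\mu^*$, each of these estimators recovers the pattern with probability tending to one when $\lambda\to0$ and $\sigma/\lambda\to0$. The irrepresentable condition thus does not distinguish among the positive powers, and we turn to the risk.

## 3. The Quarter-Power Fused Lasso

In this section $F=F_{1/4}$, so $G=\Delta^{-3/4}$, and $\lambda\ge5\sigma\log(en)$.

The noise enters (4) through $w=G\nabla\epsilon$, whose covariance is $\sigma^2\Delta^{-1/2}$. Each dyadic band of frequencies contributes the same order of variance to $w$, which singles out the exponent $1/4$. We have
$$\operatorname{var}(w_t)\le\frac{2\sigma^2}n\sum_k\omega_k^{-1}\le\sigma^2\log(en).$$
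Hence the event $\Omega=\{\|w\|_\infty\le\lambda/2\}$ satisfies $P(\Omega^c)\le2n(en)^{-25/8}\le n^{-2}$.

For $S\subset\{1,\dots,n-1\}$, let $\rho_S(t)$ be the distance from $t$ to $S\cup\{0,n\}$.

**Theorem 2.** *On $\Omega$, for every $\mu^*\in\mathbb R^n$ and every $S$,*
$$\|\hat\mu-\mu^*\|_2^2+\lambda\sum_t\sqrt{\rho_S(t)}\,|\hat\theta_t|\ \le\ n\bar\epsilon^{\,2}+C\Big\{(|S|+1)\lambda^2+\lambda\sum_t\sqrt{\rho_S(t)}\,|\theta^*_t|\Big\}.$$
*Moreover, $E\|\hat\mu-\mu^*\|_2^2$ is at most a constant times the expression in braces.*

The proof uses the discrete fractional Laplacian. For $0<a<2$ there are symmetric positive weights $\kappa_a(j)$, $j\in\mathbb Z\setminus\{0\}$, such that
$$|2\sin(x/2)|^a=\sum_{j\ne0}\kappa_a(j)(1-\cos jx),\qquad c_a|j|^{-1-a}\le\kappa_a(j)\le C_a|j|^{-1-a}\tag{6}$$
(Ciaurri et al., 2018, Theorem 1.1). For a sequence $v$ on $\mathbb Z$, put
$$(\Lambda_av)_t=\sum_{j\ne0}\kappa_a(j)(v_t-v_{t+j}).$$
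We extend vectors in $\mathbb R^{n-1}$ to odd $2n$-periodic sequences. Checking on the sine vectors shows that $\Lambda_a$ then acts as $\Delta^{a/2}$.

Write $\Lambda=\Lambda_{3/2}$ and $\kappa=\kappa_{3/2}$. We use the identity behind the inequality of Córdoba and Córdoba (2003):
$$v_t(\Lambda v)_t=\tfrac12(\Lambda v^2)_t+\tfrac12\sum_{j\ne0}\kappa(j)(v_t-v_{t+j})^2.\tag{7}$$
We will sum (7) against a weight built from the fundamental solution of $\Lambda$. Such weights are a standard device in potential theory; see Eilertsen (2000).

In the next two lemmas, $Z\subset\mathbb Z$ is a $2n$-periodic set with $N\ge1$ points per period, and $\rho_t$ is the distance from $t$ to $Z$.

**Lemma 1.** *There is a $2n$-periodic sequence $\phi$ such that $c\sqrt{\rho_t}\le\phi_t\le C\sqrt{\rho_t}$ and $(\Lambda\phi)_t\ge-1\{t\in Z\}$. It is even if $Z=-Z$.*

*Proof.* Let
$$g_t=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos tx}{|2\sin(x/2)|^{3/2}}\,dx .$$
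Since $|2\sin(x/2)|\asymp|x|$ on $[-\pi,\pi]$, a change of variables gives $c\sqrt{|t|}\le g_t\le C\sqrt{|t|}$. By (6) and Tonelli's theorem,
$$(\Lambda g)_t=-\frac1{2\pi}\int_{-\pi}^\pi\cos tx\,dx=-1\{t=0\}.$$

Put $\phi_t=\min_{z\in Z}g_{t-z}$. This sequence has the stated size and symmetries. Fix $t$ and let $z$ attain the minimum at $t$. Then $\phi\le g_{\cdot-z}$ everywhere, with equality at $t$. Since $\kappa>0$, it follows that $(\Lambda\phi)_t\ge(\Lambda g)_{t-z}=-1\{t=z\}$. ∎

**Lemma 2.** *Call a pair $(t,t+j)$ with $j\ge1$ long if $j>8\max(\rho_t,\rho_{t+j})$. The sum of $j^{-2}$ over all long pairs with $-n<t\le n$ is at most $CN$.*

Lemma 2 is proved in Appendix A.

*Proof of Theorem 2.* Put $v=G(\hat\theta-\theta^*)$. By (4), $v=w-\lambda u$. On $\Omega$ we therefore have
$$\Lambda v=\hat\theta-\theta^*,\qquad\|v\|_\infty\le\tfrac32\lambda,\qquad v_t\hat\theta_t\le-\tfrac\lambda2|\hat\theta_t|.\tag{8}$$
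The last term in (5) equals $v^T\Delta^{1/2}v$.

Take $Z=(S\cup(-S)\cup\{0,n\})+2n\mathbb Z$. Then $N=2|S|+2$, and $\rho=\rho_S$ on $[0,n]$. Let $\phi$ be given by Lemma 1, and define
$$\mathcal E=\sum_{-n<t\le n}\ \sum_{j\ge1}(\phi_t+\phi_{t+j})\,\kappa(j)\,(v_t-v_{t+j})^2 .$$
Multiply (7) by $\phi_t$ and sum over one period. Since $\Lambda$ is symmetric on periodic sequences,
$$\sum_{-n<t\le n}\phi_tv_t(\Lambda v)_t=\tfrac12\sum_{-n<t\le n}v_t^2(\Lambda\phi)_t+\tfrac12\mathcal E\ \ge\ -\tfrac98N\lambda^2+\tfrac12\mathcal E .$$
By (8), the left side is at most $\sum_{t=1}^{n-1}\phi_t(3\lambda|\theta_t^*|-\lambda|\hat\theta_t|)$. Thus
$$\tfrac12\mathcal E+\lambda\sum_{t=1}^{n-1}\phi_t|\hat\theta_t|\le\tfrac98N\lambda^2+3\lambda\sum_{t=1}^{n-1}\phi_t|\theta_t^*|.\tag{9}$$

It remains to compare $\mathcal E$ with
$$v^T\Delta^{1/2}v=\tfrac12\sum_{-n<t\le n}\ \sum_{j\ge1}\kappa_1(j)(v_t-v_{t+j})^2 .$$
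If a pair is not long, then $\kappa_1(j)\le C\sqrt j\,\kappa(j)\le C(\phi_t+\phi_{t+j})\kappa(j)$. These pairs contribute at most $C\mathcal E$. By Lemma 2 and (8), the long pairs contribute at most $CN\lambda^2$. Together with (5) and (9), this proves the first claim.

For the second claim, note that $v^T\Delta^{1/2}v\le4\|w\|_2^2+4n\lambda^2$ always holds. By the Cauchy–Schwarz inequality and $P(\Omega^c)\le n^{-2}$, the expectation of this bound over $\Omega^c$ is at most $C\lambda^2$. Finally, $E\,n\bar\epsilon^{\,2}=\sigma^2\le\lambda^2$. ∎

**Corollary 1.** *Let $\lambda=5\sigma\log(en)$. For every $s\geq0$,*
$$R_s(F_{1/4},\lambda)\le C\sigma^2(s+1)\log^2n .$$
*For every $\mu^*$, with $\mathcal V=\|\nabla\mu^*\|_1$,*
$$E\|\hat\mu-\mu^*\|_2^2\le C\big(\lambda^2+\lambda^{4/3}\mathcal V^{2/3}n^{1/3}\big).$$

*Proof.* For the first bound, take $S$ to be the support of $\theta^*$. For the second, take a grid with $k$ nearly equal cells, where $k=\min\{n,\,1+\lfloor(\mathcal V\sqrt n/\lambda)^{2/3}\rfloor\}$. Then $\rho_S\le n/k$, and $\rho_S=0$ if $k=n$. ∎

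Up to logarithms, the second bound is the minimax rate for signals of bounded variation (Donoho and Johnstone, 1998). The same $\lambda$ serves in both bounds. It also gives a guarantee at every point.

**Theorem 3.** *On $\Omega$ we have $\|\hat\theta-\theta^*\|_\infty\le C\lambda$. Moreover, for every $\mu^*$, every $i$ and every integer $1\le r\le n$,*
$$|\hat\mu_i-\mu_i^*-\bar\epsilon|+\sum_{|t-i|\le r}|\hat\theta_t|\ \le\ C\Big\{\frac\lambda{\sqrt r}+\sum_{|t-i|\le2r}|\theta_t^*|\Big\}.$$

The proof is in Appendix B. The theorem has the following consequence for the pattern. Let $S^*\neq\emptyset$ be the support of $\theta^*$. For $t\in S^*$, let $d_t$ be the length of the shorter block adjacent to $t$. The quantity $(\theta_t^*)^2d_t$ is the *energy* of the jump.

**Corollary 2.** *The following statements hold on $\Omega$.*

1. *If $t\in S^*$ and $(\theta_t^*)^2d_t\ge C\lambda^2$, then $\hat\mu$ has a jump of the same sign within distance $C\lambda^2/(\theta^*_t)^2$ of $t$.*
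2. *If $t\notin S^*$, then $|\hat\theta_t|\le C\lambda/\sqrt{\operatorname{dist}(t,S^*)}$.*

*Proof.* Let $C_0$ be the constant of Theorem 3. If $|\theta_t^*|>C_0\lambda$, then $\hat\theta_t$ itself has the correct sign. Otherwise put $r=\lceil(3C_0\lambda/\theta_t^*)^2\rceil$. For $C$ large enough, $5r<d_t$. Theorem 3 at $i=t\pm3r$ gives
$$|\hat\mu_{t+3r}-\hat\mu_{t-3r}-\theta_t^*|\le2C_0\lambda/\sqrt r<|\theta_t^*|,$$
which proves statement 1.

For statement 2, use $i=t$ and $r=\lfloor(\operatorname{dist}(t,S^*)-1)/2\rfloor$ if the distance is at least 3. Otherwise use the bound on $\|\hat\theta-\theta^*\|_\infty$. ∎

The condition in statement 1 concerns one jump at a time, and staircases are allowed. For short blocks, every method needs energy of order at least $\sigma^2\log n$ (see Verzelen et al., 2023).

## 4. General Preconditioners

**Theorem 4.** *For every $\gamma\in(0,1/2)$ there is $c_\gamma>0$ with the following property. For $2\le s\le n^{1/2-\gamma}$, every preconditioner $F$ and every $\lambda\geq0$,*
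$$R_s(F,\lambda)\ge c_\gamma\,\sigma^2s\log^2n .$$

The two logarithms have different sources. If the risk at zero is small, the bounded vector $u$ in (4) is locally almost Gaussian, so its increments have variance $O(1/\log n)$. This variance must then be shared among $\log n$ block lengths. At some length, the estimator responds too weakly to the signal.

If $\lambda=0$, the risk is $n\sigma^2$. Otherwise we rescale the data and $G$ so that $\sigma=\lambda=1$. Write $R=R_s(F,\lambda)$, and regard $\hat\mu$, $\hat\theta$ and $u$ as functions of the data $y$. Put
$$B=\nabla^TG\nabla,\qquad q(y)=B(y-\hat\mu(y))=\nabla^Tu(y).$$
By (4), for all $x\in\mathbb R^n$ and $1\le a<b\le n-1$,
$$|\langle q,x\rangle|\le\|\nabla x\|_1,\qquad\langle q,\hat\mu\rangle=\|\nabla\hat\mu\|_1,\qquad\langle q,\mathbf 1_{(a,b]}\rangle=u_a-u_b.\tag{10}$$
Define
$$J=E[\hat\mu(\epsilon)\epsilon^T],\qquad H=E[q(\epsilon)\epsilon^T]=B(I-J).$$

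**Lemma 3.**

1. *$\|J\|_F^2\le R$.*
2. *$H$ is symmetric, and $(I-J)^TB(I-J)\preceq H\preceq B$.*
3. *$E\|q(\epsilon)-H\epsilon\|_2^2\le CR\sqrt{n\log n}$.*

Lemma 3 is proved in Appendix C. Part 3 does not involve the size or conditioning of $G$, and this allows us to treat all preconditioners at once.

Since $R\ge1$, we may assume that $n$ exceeds a threshold depending only on $\gamma$. All $o(1)$ terms below are uniform in $G$ and $s$. We may also assume that
$$R\le n^{1/2-\gamma/2},\tag{11}$$
because otherwise $R>sn^{\gamma/2}$ and Theorem 4 holds.

Let $h=2^m$ be the largest power of two not exceeding $n^{\gamma/1000}$. Choose $K=\lfloor(n-2)/h\rfloor$ disjoint intervals of length $h$ in $\{2,\dots,n-1\}$, and call them *windows*. For a window $Q$, put
$$N_Q=\sum_{i\in Q}|(q(\epsilon)-H\epsilon)_i|.$$
Call $Q$ *regular* if
$$\|J_{\cdot Q}\|_F^2\le4R/K\qquad\text{and}\qquad EN_Q^2\le n^{-\gamma/4}.$$
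By Lemma 3 and (11), the average of $EN_Q^2$ over the windows is at most $Ch^2R\sqrt{(\log n)/n}=o(n^{-\gamma/4})$. Markov's inequality shows that at least half of the windows are regular.

Call $Q=(a_0,a_0+h]$ *quiet* if $|u_a(\epsilon)-u_b(\epsilon)|\le1$ for all $a,b\in[a_0,a_0+h]$. Call an interval $\mathcal I\subset Q$ *inner* if its translates by $\pm|\mathcal I|$ also lie in $Q$. Finally, put
$$\beta(\mathcal I)=\mathbf 1_{\mathcal I}^TH\mathbf 1_{\mathcal I}\big/\sqrt{|\mathcal I|}.$$

**Lemma 4.** *Each regular window is quiet with probability $1-o(1)$. It also contains an inner interval $\mathcal I$, whose length is a power of two, such that $\beta(\mathcal I)\le C_\gamma/\log n$.*

*Proof.* Let $\mathcal I\subset Q$ be an interval. By (10), $|\langle\mathbf 1_{\mathcal I},H\epsilon\rangle|\le2+N_Q$. Hence
$$P\big(|\langle\mathbf 1_{\mathcal I},H\epsilon\rangle|>3\big)\le n^{-\gamma/4}.$$
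The variable $\langle\mathbf 1_{\mathcal I},H\epsilon\rangle$ is centered Gaussian with standard deviation $\|H\mathbf 1_{\mathcal I}\|_2$. Since $P(|N(0,1)|>x)\ge e^{-x^2}$ for large $x$, we get
$$\|H\mathbf 1_{\mathcal I}\|_2\le\eta:=6/\sqrt{\gamma\log n}.\tag{12}$$

The window is quiet if $N_Q\le1/2$ and $|\langle\mathbf 1_{\mathcal I},H\epsilon\rangle|\le1/2$ for all intervals $\mathcal I\subset Q$. This fails with probability at most
$$4n^{-\gamma/4}+h^2e^{-1/(8\eta^2)}\le4n^{-\gamma/4}+n^{\gamma/500-\gamma/288}=o(1).$$

For the second claim, put $f_a=H\mathbf 1_{(a,a_0+h]}$. Then $\|f_a\|_2\le\eta$ by (12). For $\mathcal I=(a,b]$, with $e_{\mathcal I}=\mathbf 1_{\mathcal I}/\sqrt{|\mathcal I|}$, we have
$$\beta(\mathcal I)=\langle e_{\mathcal I},f_a\rangle-\langle e_{\mathcal I},f_b\rangle.$$
Consider the intervals with $a_0+h/4<a\le a_0+h/2$ and $b-a=2^j$, where $0\le j\le m-2$. There are $(m-1)h/4$ of them, and all are inner.

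For a fixed left endpoint $a$, the vectors $e_{\mathcal I}$ have Gram matrix $(2^{-|j-j'|/2})$, whose norm is less than 6. So the sum of $\langle e_{\mathcal I},f_a\rangle^2$ over these intervals is at most $6\eta^2$. The same holds for a fixed right endpoint $b$ and the vector $f_b$. There are $h/4$ left endpoints and at most $h/2$ right endpoints. Therefore
$$\sum_{\mathcal I}\beta(\mathcal I)^2\le12\eta^2(h/4+h/2)=9\eta^2h .$$
Some interval thus has $\beta(\mathcal I)\le6\eta/\sqrt{m-1}\le C_\gamma/\log n$. ∎

**Lemma 5.** *Assume (11), and let $p=\lfloor s/2\rfloor$ and $0<\tau\le\sqrt h$. Suppose that $p$ different regular windows contain inner intervals $\mathcal I_1,\dots,\mathcal I_p$ of a common length $\ell$, with $\beta(\mathcal I_k)\le1/(12\tau)$. Then $R\ge p\tau^2/64$.*

*Proof.* Put $\delta=\tau/\sqrt\ell$ and $\mu=\delta\sum_k\xi_k\mathbf 1_{\mathcal I_k}$, where $\xi_k=\pm1$. Then $\mu\in\mathcal M_s$. For independent random signs, the mean of $\mu^TH\mu$ is at most $p\delta/12$, and the mean of $\|J\mu\|_2^2$ is at most $4p\tau^2R/K$. Both quantities are nonnegative. By Markov's inequality, we can fix the signs so that
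$$\mu^TH\mu\le p\delta/4,\qquad\|J\mu\|_2^2\le12p\tau^2R/K\le Ch^2n^{-3\gamma/2}=o(1).\tag{13}$$

We compare the solutions at $y^0=\epsilon$ and $y^1=\epsilon+x$, where $x=(I-J)\mu$. Superscripts indicate the data used. Let $d=\hat\mu^1-\hat\mu^0$. By (10),
$$\langle q^1-q^0,d\rangle=\big(\|\hat\theta^1\|_1-\langle u^0,\hat\theta^1\rangle\big)+\big(\|\hat\theta^0\|_1-\langle u^1,\hat\theta^0\rangle\big),$$
and both brackets are nonnegative. On the other hand, Lemma 3 gives
$$\langle q^1-q^0,d\rangle=(x-d)^TBd\le\tfrac14x^TBx\le\tfrac14\mu^TH\mu .$$
It follows that
$$\sum_t\big(|\hat\theta_t^1|-u_t^0\hat\theta_t^1\big)\le p\delta/16,\tag{14}$$
where every term is nonnegative.

Call one of the $p$ windows *fitted* if $\sum_{i\in Q}(\hat\mu_i^1-\mu_i)^2<\tau^2/16$. In a fitted window, $\mathcal I_k$ and each of its two translates contain a point where the error is less than $\delta/4$. So the upward jumps of $\hat\mu^1$ inside the window total at least $\delta/2$, and so do the downward jumps.

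If the window is also quiet, then either $u^0\le1/2$ throughout it or $u^0\ge-1/2$ throughout it. In both cases the window contributes at least $\delta/4$ to (14). Hence at most $p/4$ windows are both fitted and quiet.

By Lemma 4 and Markov's inequality, with probability $1-o(1)$ at most $p/4$ of the windows are not quiet. At least $p/2$ windows are then not fitted, so
$$\|\hat\mu(y^1)-\mu\|_2^2\ge p\tau^2/32.$$
The law of $y^1$ is $N(\mu-J\mu,I)$. By (13), its total variation distance from $N(\mu,I)$ is $o(1)$. The same error bound therefore holds with probability at least $1/2$ when the true signal is $\mu$. ∎

*Proof of Theorem 4.* Lemma 4 provides an interval in each of at least $K/2$ windows. Their lengths take fewer than $m$ values. So one length occurs at least $K/(2m)\ge p$ times. Apply Lemma 5 with $\tau=(\log n)/(12C_\gamma)$, which is at most $\sqrt h$ for large $n$. ∎

Corollary 1 and Theorem 4 together give (3).

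## 5. Other Powers of the Puffer Transformation

**Theorem 5.** *For every $\lambda\geq0$, the following bounds hold.*

1. *If $0\le\alpha<1/4$, then $R_2(F_\alpha,\lambda)\ge c\,\sigma^2n^{(1-4\alpha)/(2-4\alpha)}$. One signal gives this bound for all $\lambda$.*
2. *If $1/4<\alpha\le1$, then $R_2(F_\alpha,\lambda)\ge c_\alpha\sigma^2n^{c_\alpha}$.*
3. *$R_2(F_1,\lambda)\ge c\,\sigma^2n$.*

*Proof.* Let $\sigma=1$ and $\lambda>0$. Let $x_k$ be the coordinates of the residual $x=Y-\hat\mu$ in the eigenbasis of $\nabla^T\nabla$, with $x_k$ corresponding to the eigenvalue $\omega_k^2$. By (4), $\sum_k\omega_k^{4\alpha-2}x_k^2\le n\lambda^2$. Project the identity $\epsilon=(\hat\mu-\mu^*)+x$ onto a set $\mathcal K$ of these coordinates. The risk $R$ at any signal then satisfies
$$\sqrt{|\mathcal K|}\le\sqrt R+\lambda\sqrt n\,\max_{k\in\mathcal K}\omega_k^{1-2\alpha}.\tag{15}$$
Taking $\mathcal K=\{k\ge n/2\}$ gives
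$$\sqrt{\lfloor n/2\rfloor}\le\sqrt R+2\lambda\sqrt n.\tag{16}$$

*Part 1.* Let $\mu_2^*=10\sqrt n$ and $\mu_i^*=0$ for $i\ne2$, and let $R$ be the risk at this signal. We may assume that $R<n/5$. With probability at least $0.99$ we have $\|\hat\mu-\mu^*\|_2<5\sqrt n$, and then $u_1=1$ and $u_2=-1$. So $E(u_1-u_2)\ge1$.

Also $\lambda(u_1-u_2)=(\nabla^TG\nabla x)_2$. The matrix $\nabla^TG\nabla$ has norm at most $4^\alpha\le2$, and $\|Ex\|_2\le\sqrt R$. Hence $\lambda\le2\sqrt R$. Now (15) with $\mathcal K=\{1,\dots,\lceil4R\rceil\}$ yields
$$1\le2\sqrt n\,(5\pi R/n)^{1-2\alpha},$$
which gives the claim.

*Part 2.* Use Section 4 with $s=2$, $\gamma=1/4$ and $n$ large. We may assume (11), and then (16) gives $\lambda\ge1/4$. Put $a=\min(2\alpha,4/5)>1/2$. In the normalization of Section 4,
$$H\preceq B=\lambda^{-1}(\nabla^T\nabla)^\alpha\preceq16\,(\nabla^T\nabla)^{a/2}.$$
Extend vectors in $\mathbb R^n$ by reflection about $1/2$, with period $2n$. Checking on the cosine eigenvectors shows that $(\nabla^T\nabla)^{a/2}$ acts as $\Lambda_a$. For an interval of length $\ell$, (6) therefore gives
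$$\mathbf 1_{\mathcal I}^TH\mathbf 1_{\mathcal I}\le C\sum_{j\ge1}\kappa_a(j)\min(j,\ell)\le C_\alpha\ell^{1-a}.$$
Apply Lemma 5 to an inner interval of length $h/4$ in a regular window, with $\tau=c_\alpha h^{a-1/2}$. The result is $R_2(F_\alpha,\lambda)\ge c_\alpha h^{2a-1}$, and $h\geq n^{1/4000}/2$.

*Part 3.* Here $G=I$, so $\hat\theta$ is obtained by soft thresholding $\nabla Y$. Place a single jump at $t=\lfloor n/2\rfloor$ and let its height tend to infinity. The bias of $\hat\theta_t$ tends to $-\lambda$, and the other coordinates are unbiased by symmetry. By (5), $R_2(F_1,\lambda)\ge\lambda^2t(n-t)/n\geq cn\lambda^2$. Combine this with (16). ∎

The two sides of $1/4$ fail for opposite reasons. For $\alpha<1/4$, a penalty large enough to control the noise on long blocks erases short blocks. For $\alpha>1/4$, a penalty large enough to control the noise at fine scales erases long, low blocks. Part 3 quantifies the bias that Qian and Jia saw in their simulations.

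## 6. Conclusions and Discussions

We found the best worst-case rate that preconditioning can give the fused Lasso, and an explicit preconditioner that attains it. The quarter-power estimator is a single Lasso in the $n-1$ jumps, and its tuning parameter depends only on $n$ and $\sigma$. Multiplication by its Gram matrix takes $O(n\log n)$ operations by the fast sine transform.

The results have some limits. Theorem 4 concerns the equally weighted penalty in (2), with $F$ and $\lambda$ chosen from $n$, $s$ and $\sigma$. It does not cover unequal weights, choices that depend on the data or the individual signal, or $s\ge\sqrt n$. At the universal $\lambda$, Corollary 2 recovers the pattern only up to small spurious jumps and small shifts. Exact recovery by the unthresholded estimator is asserted only in the low-noise limit after Theorem 1. We have not optimized constants or studied the estimator numerically.

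## Appendix A. Proof of Lemma 2

The argument is a form of the well-separated pair decomposition of Callahan and Kosaraju (1995).

Pairs with $j>2n$ contribute at most $2n\sum_{j>2n}j^{-2}\le1$. For the other pairs, let $Z'=Z\cap[-2n,4n]$, which has at most $3N+1$ points.

Working from large $k$ to small $k$, choose nested sets $Z_{k+1}\subset Z_k\subset Z'$ such that $Z_k$ is a maximal subset with mutual distances at least $2^k$. Every point of $Z'$ is then at distance less than $2^k$ from $Z_k$.

Let $(t,t+j)$ be long, with $j\le2n$ and $2^k\le j<2^{k+1}$. The points of $Z$ nearest to $t$ and to $t+j$ lie in $Z'$. Their distance is between $\frac34 2^k$ and $\frac52 2^k$. Replace each of them by a nearest point of $Z_{k-2}$. This gives two distinct points at distance less than $3\cdot2^k$, so they are not both in $Z_{k+2}$. Both are at distance less than $3\cdot2^k$ from $t$.

Hence at most $6\cdot2^k|Z_{k-2}\setminus Z_{k+2}|$ values of $t$ begin a long pair at this scale. Each contributes at most $\sum_{2^k\le j<2^{k+1}}j^{-2}\le2^{-k}$. A point belongs to $Z_{k-2}\setminus Z_{k+2}$ for at most four values of $k$. So these pairs contribute at most $24|Z'|$ in total. ∎

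## Appendix B. Proof of Theorem 3

With the odd periodic extensions, (8) holds on all of $\mathbb Z$. Since $\kappa$ is summable, $\|\hat\theta-\theta^*\|_\infty=\|\Lambda v\|_\infty\le C\lambda$.

Let $\chi$ be a fixed smooth function with compact support, and put $\psi_t=\chi((t-i)/r)$. For every $r\geq1$,
$$\sum_t|2\psi_t-\psi_{t+j}-\psi_{t-j}|\le C_\chi\min(j^2/r,\,r).$$
Summing against $\kappa(j)$ gives
$$\|\Lambda\psi\|_1\le C_\chi r^{-1/2}.\tag{17}$$

*The jumps.* Choose $0\le\chi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. By (7), (8) and (17),
$$\sum_{t\in\mathbb Z}\psi_t\Big(\tfrac{3\lambda}2|\theta_t^*|-\tfrac\lambda2|\hat\theta_t|\Big)\ \ge\ \sum_{t\in\mathbb Z}\psi_tv_t(\Lambda v)_t\ \ge\ \tfrac12\sum_{t\in\mathbb Z}v_t^2(\Lambda\psi)_t\ \ge\ -C\lambda^2r^{-1/2}.$$
Folding $\mathbb Z$ onto $[0,n]$ does not increase the distance to $i$. Since $r\le n$, the folding has bounded multiplicity on the support of $\psi$. Therefore
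$$\sum_{t\in\mathbb Z,\ |t-i|\le r}\big(|\hat\theta_t|+|\theta_t^*|\big)\le C\Big\{\frac\lambda{\sqrt r}+\sum_{1\le t<n,\ |t-i|\le2r}|\theta_t^*|\Big\}.\tag{18}$$

*The level.* Let $e=\hat\mu-\mu^*-\bar\epsilon\mathbf 1$, extended with $e_{1-j}=e_j$ and period $2n$. This sequence has mean zero, and $e_{t+1}-e_t=(\Lambda v)_t$ on $\mathbb Z$.

Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define the local average
$$A_r=\sum_je_j\Big\{\Psi\Big(\frac{j-i}r\Big)-\Psi\Big(\frac{j-1-i}r\Big)\Big\}.$$
Its weights are nonnegative, sum to one and vanish unless $i-r<j\le i+r$. So $|e_i-A_r|$ is at most the left side of (18).

Now take $\chi(x)=\Psi(x)-\Psi(x/2)$. Summation by parts and (17) give
$$|A_r-A_{2r}|=|\langle\psi,\Lambda v\rangle|\le\|v\|_\infty\|\Lambda\psi\|_1\le C\lambda r^{-1/2}.$$
Also $A_r\to0$ as $r\to\infty$, because $e$ has bounded partial sums and the weights have total variation $O(1/r)$. Summing over $r,2r,4r,\dots$ gives $|A_r|\le C\lambda r^{-1/2}$. With (18), this proves the theorem. ∎

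## Appendix C. Proof of Lemma 3

*Part 1.* Apply Bessel's inequality to each coordinate of $\hat\mu(\epsilon)$, and use $E\|\hat\mu(\epsilon)\|_2^2\le R$.

*Part 2.* By (4), the map $\hat\mu$ is continuous, odd and piecewise affine. With $A=\operatorname{supp}\hat\theta(y)$, its Jacobian is almost everywhere
$$\Pi=\tfrac1n\mathbf 1\mathbf 1^T+\tilde X_AG_{AA}^{-1}G_{A\cdot}\nabla .$$
We have $\Pi^2=\Pi$ and $\operatorname{tr}\Pi=|A|+1$. The matrix $B\Pi=\nabla^TG_{\cdot A}G_{AA}^{-1}G_{A\cdot}\nabla$ is symmetric and positive semidefinite. It follows that
$$(I-\Pi)^TB(I-\Pi)=B(I-\Pi)\preceq B.$$
Gaussian integration by parts gives $J=E\Pi$. Hence $H=E[(I-\Pi)^TB(I-\Pi)]$, and part 2 follows from Jensen's inequality.

*Part 3.* We first bound the total variation of $\hat\mu(\epsilon)$. Let $k=|A|+1$ be its number of blocks. As in Zou, Hastie and Tibshirani (2007),
$$Ek=\operatorname{tr}J=E\langle\epsilon,\hat\mu(\epsilon)\rangle.$$
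Let $M$ be the maximum of $|\langle\epsilon,\mathbf 1_{\mathcal I}\rangle|/\sqrt{|\mathcal I|}$ over all intervals. Then $\langle\epsilon,\hat\mu\rangle\le M\sqrt k\,\|\hat\mu\|_2$, so $(Ek)^2\le R\,E(kM^2)$. Since $P(M^2>x)\le n^2e^{-x/2}$ and $1\le k\le n$,
$$E(kM^2)\le8\log n\cdot Ek+nE(M^2-8\log n)_+\le10\log n\cdot Ek .$$
Thus $Ek\le10R\log n$. As $\|\nabla\hat\mu\|_1\le2\sqrt k\,\|\hat\mu\|_2$, we obtain
$$T:=E\|\nabla\hat\mu(\epsilon)\|_1\le7R\sqrt{\log n}.\tag{19}$$

Next we apply a Gaussian linearity test, of the kind used by Khot and Moshkovitz (2013). Let $\epsilon^1,\epsilon^2,\epsilon^4$ be independent copies of $\epsilon$, and put $\epsilon^3=(\epsilon^1+\epsilon^2)/\sqrt2$. Define
$$\nu=\hat\mu(\epsilon^1)+\hat\mu(\epsilon^2)-\sqrt2\,\hat\mu(\epsilon^3),\qquad \zeta=q(\epsilon^1)+q(\epsilon^2)-\sqrt2\,q(\epsilon^3).$$
The linear terms cancel, so $\zeta=-B\nu$. Write $\epsilon^4=(\epsilon^4-\hat\mu(\epsilon^4))+\hat\mu(\epsilon^4)$. Since $B$ is symmetric,
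$$\langle\zeta,\epsilon^4\rangle=-\langle\nu,q(\epsilon^4)\rangle+\langle\zeta,\hat\mu(\epsilon^4)\rangle .$$
By (10), the right side has expected absolute value at most $2(2+\sqrt2)T$. By independence, the left side has expected absolute value $\sqrt{2/\pi}\,E\|\zeta\|_2$. So $E\|\zeta\|_2\le9T$. Each coordinate of $q$ lies in $[-2,2]$, so $\|\zeta\|_2\le7\sqrt n$. Therefore
$$E\|\zeta\|_2^2\le63\,T\sqrt n.\tag{20}$$

Finally, expand $q(\epsilon)=\sum_jq^{(j)}$ in Hermite polynomials, where $q^{(j)}$ has degree $j$. Only odd degrees occur, and $q^{(1)}=H\epsilon$. The vector $\epsilon^3$ has correlation $2^{-1/2}$ with each of $\epsilon^1$ and $\epsilon^2$. Hence
$$E\|\zeta\|_2^2=\sum_{j\text{ odd}}4\big(1-2^{(1-j)/2}\big)E\|q^{(j)}\|_2^2\ \ge\ 2\,E\|q(\epsilon)-H\epsilon\|_2^2 .$$
Combining this with (19) and (20) proves part 3. ∎
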